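# Mean Estimation in the Multiple Change-point Model without Knowing the Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean of a sequence changes frequently, the best estimator of the mean depends on the whole noise distribution. We show that, under squared error loss, this distribution need not be known. Assume that the errors are i.i.d. with mean zero and a finite fourth moment, and that every constant segment has length at least two. From one noisy sequence we construct an estimator that satisfies an oracle inequality, with leading constant one, against all sliding-window rules of finite Fourier norm. It asymptotically attains the Bayes risk of every stationary square-integrable signal with such segments, although the noise distribution may be unidentifiable. For sub-exponential noise and bounded mean squared jumps, the regret against a ball of rules is $n^{-1/2}$ up to logarithms. This order is minimax, even if the noise distribution and the change points are given. Segments of length two do not suffice when jumps of order $\sqrt n$ are allowed. With length three, the jump sizes enter the bound only through a logarithm.

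## 1 Introduction

This paper studies the recovery of a piecewise constant mean when neither the change points nor the noise distribution are known. The aim is to match an oracle who knows the noise distribution and the statistical structure of the signal. We allow a change at every second observation, and we use no training signal or sample of pure noise.

Most change-point procedures begin by measuring the noise, usually through its variance. Hao, Niu and Xiao [9], building on Müller and Stadtmüller [15], showed how little this requires. If no segment has length one and the indices are placed on a circle, then
$$
\frac1{2n}\sum_{i=1}^n\big\{2(X_i-X_{i+1})^2-(X_i-X_{i+2})^2\big\}\tag{1.1}
$$
is exactly unbiased for the variance, for any number of changes. Liu et al. [14] extended this approach to autocorrelation tests, motivated by nanopore sequencing.

When changes are frequent, however, the variance does not determine how the data should be smoothed. Short segments give no central limit effect. Whether an unusual stretch is signal or noise depends on the shape of the noise distribution and on the typical patterns of the signal. Estimating these two laws is a blind deconvolution problem, and Section 2.2 shows that it need not have a unique solution.

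We avoid estimating either law. The cancellation behind (1.1) yields linear relations between the unknown mean and nonlinear functions of the data. These relations define a convex confidence set for the mean, and our estimator is the projection of the data onto that set.

There are three main results, all for i.i.d. noise with a finite fourth moment and squared error loss. First, Theorem 2.1 gives a finite sample oracle inequality on the model classes of [9]. Second, Corollary 2.1 shows that one estimator asymptotically attains the Bayes risk for every such noise law and every stationary square-integrable signal without segments of length one. Third, Theorem 2.2 shows that, for bounded noise and bounded mean squared jumps, the regret is minimax up to logarithms. It also shows that minimal segment lengths two and three behave differently under large jumps. To our knowledge these results are new.

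## 2 Mean estimation

### 2.1 Existing estimators

Empirical Bayes methods [17] learn the signal distribution when the noise law is known; see Jiang and Zhang [11] for Gaussian noise and Raphan and Simoncelli [16] for general additive noise. Yao [20] treats step signals in a parametric Gaussian model. Our comparison with sliding-window rules follows Weissman et al. [19], who assume a known channel. For an unknown channel the oracle is unattainable in general [5, 8].

Self-supervised methods weaken the assumptions on the noise by restricting the rules they learn. They omit $X_i$ when estimating its mean [2], or constrain the expected divergence [18].

The closest result is that of Ignatiadis, Saha, Sun and Muralidharan [10]. Given known groups of replicates, they match an average of Bayes rules that each leave one replicate out. They allow the noise law to vary between groups. We require a common noise law, but our groups are unknown and our benchmark leaves nothing out.

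Under further conditions, replicates identify both laws [7, 12, 13]. In the setting of Gassiat, Le Corff and Lehéricy [7], the minimax rate for the signal density is logarithmic.

### 2.2 Model descriptions

We observe
$$
X_i=\theta_i+\varepsilon_i,\qquad i\in\mathbb Z_n,
$$
with indices read modulo $n$. As in [9], $\Theta_L$ is the set of vectors whose constant segments all have length at least $L$.

**Condition 1.** The $\varepsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$, and $\kappa_4=\mathrm E\varepsilon_1^4/\sigma^4<\infty$.

Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\|v\|^2=\langle v,v\rangle$ and $(\nabla v)_i=v_i-v_{i-1}$. Put
$$
w=\|\nabla\theta\|^2/\sigma^2,\qquad \varepsilon_*=\max_i|\varepsilon_i|.
$$
The number $w$ is the measure of jump size used in [9]. The letters $c,C$ denote positive numerical constants that may change between occurrences.

A *window rule* consists of a nonempty set of offsets $K\subset\mathbb Z_n$ and a function $g:\mathbb R^K\to\mathbb R$ that predicts the noise. It estimates $\theta$ by
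$$
\theta^g=X-g(X),\qquad g(X)_i=g\big((X_{i+j})_{j\in K}\big).
$$
If $g(x)=\int e^{\mathrm it\cdot x}\nu(dt)$ for a finite complex measure $\nu$, its *Fourier norm* is
$$
\|g\|_*=|K|\int\sqrt{\log(e+\sigma|t|_\infty)}\;|\nu|(dt).
$$
This is a variant of Barron's norm [1]. It is finite for trigonometric polynomials and for smooth compactly supported functions.

Two examples show the limits of the model. First, segments of length one must be excluded. An i.i.d. $N(0,1)$ signal in $N(0,2)$ noise has the same data law as an i.i.d. $N(0,2)$ signal in $N(0,1)$ noise, but the Bayes rules differ.

Second, length two does not identify the noise. Let $p_0$ be an even, rapidly decreasing density whose characteristic function $f_0$ vanishes outside $[-1,1]$. Take segments of length two, with levels drawn independently from $p_0$. Let the noise have density $p_0(x)\{1+\cos(5x+\varphi)\}$ and characteristic function $f$. A pair has characteristic function $f_0(s+s')f(s)f(s')$, which does not depend on $\varphi$.

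### 2.3 An equivariant approach for mean estimation

For $t\in\mathbb R^{\mathbb Z_n}$, let $|t|_0$ be the number of nonzero entries. For $v\in\mathbb R^n$, define
$$
\chi_i(t)=\exp\Big(\mathrm i\sum_jt_jX_{i+j}\Big),\qquad \psi_v(t)=\frac1n\sum_iv_i\chi_i(t),\qquad \phi(t)=\frac1n\sum_i\chi_i(t).
$$
Comparing the losses of window rules amounts to estimating $\psi_\varepsilon$. Set
$$
f(s)=\mathrm Ee^{\mathrm is\varepsilon_1},\qquad m(s)=\mathrm E\varepsilon_1e^{\mathrm is\varepsilon_1},\qquad A=|f|^2,\qquad N=m\bar f.
$$
Let $\Phi=\mathrm E\phi$ and $\Psi=\mathrm E\psi_\varepsilon$. By independence,
$$
\Phi(t)=G(t)\prod_jf(t_j),\qquad \Psi(t)=G(t)\,m(t_0)\prod_{j\ne0}f(t_j),\tag{2.1}
$$
where $G(t)=n^{-1}\sum_i\exp(\mathrm i\sum_jt_j\theta_{i+j})$ has modulus at most one. Hence
$$
A(t_0)\Psi(t)=N(t_0)\Phi(t).\tag{2.2}
$$
This is the Fourier form of Tweedie's formula for additive noise [16].

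We estimate $A$ and $N$ by nonlinear versions of (1.1). Fix $L\in\{2,3\}$ and put
$$
D_i=\min(|X_i-X_{i-1}|,|X_i-X_{i+1}|),\qquad S=\|\nabla X\|.
$$
If all $D_i$ vanish, our estimator is $X$. Otherwise let $R$ be the smallest integer power of two with $R\ge2\max_iD_i$. Write $[x]_R=\max(-2R,\min(x,2R))$, and define
$$
\hat A(s)=\frac1n\sum_i\big\{2\cos s(X_i-X_{i+1})-\cos s(X_i-X_{i+2})\big\}.
$$
For $L=2$, let $q_i(j,k)=(X_{i+j}-X_{i-2})e^{\mathrm is(X_{i+j}-X_{i+k})}$ and
$$
\hat N(s)=\frac1n\sum_i\{q_i(-1,0)+q_i(0,1)-q_i(-1,1)\}.
$$
For $L=3$, let $q_i(j,k,l)=[X_{i+j}-X_{i+l}]_R\,e^{\mathrm is(X_{i+j}-X_{i+k})}$ and
$$
\hat N(s)=\frac1n\sum_i\{q_i(-2,-1,0)+q_i(-1,0,1)+q_i(0,1,2)-q_i(-2,-1,1)-q_i(-1,1,2)\}.
$$

Solving (2.2) for $\Psi$ requires division by $|f(t_0)|^2$. The resulting error is controlled when a second factor $f(t_j)$ in (2.1) is comparably small. When $|f(t_0)|$ is much smaller than all other factors, another relation is needed.

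The change-point structure supplies one. Either $\theta_i-\theta_{i-1}=0$, or $X_i$ and $X_{i+1}$ are exchangeable. Therefore
$$
\mathrm E\psi_{\nabla\theta}(t)=\mathrm E\psi_{\nabla\theta}(t^\circ),
$$
where $t^\circ$ is $t$ with entries $0$ and $1$ exchanged. This *exchange identity* moves the troublesome frequency away from position $0$. To keep large jumps from inflating its variance, we subtract from $\nabla\theta$ the vector $Z$ given by
$$
Z_i=Y_i-[Y_i]_R,\qquad Y_i=\operatorname{med}(X_{i-1},X_i,X_{i+1})-X_{i-1}.
$$

**Proposition 2.1.** *Assume Condition 1 and $\theta\in\Theta_L$. Replace $R$ by a constant $r>0$, and let $\beta=\mathrm E(|\varepsilon_1|-r)_+$. Then, for all $s$ and $t$,*
$$
\mathrm E\hat A(s)=A(s),\qquad|\mathrm E\hat N(s)-N(s)|\le2\beta,\qquad|\mathrm E\psi_{\nabla\theta-Z}(t)-\mathrm E\psi_{\nabla\theta-Z}(t^\circ)|\le4\beta.
$$

The estimator uses three numerical constants $c_0,c_1,c_2$, which are fixed in Appendix A. Put
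$$
h=\frac1{R\log n},\qquad \Gamma=R\log^2n+S\,\mathbf 1_{\{L=2\}},
$$
$$
\omega(t)=\sqrt{\log(n+S/R+S|t|_\infty)},\qquad\eta(t)=\frac{c_0(1+|t|_0)\,\omega(t)}{\sqrt n},\qquad a(t)=\max\{\hat A(t_0),\eta(t)\}.
$$
Call $t$ *stable* if
$$
\max_{|u|\le h}\hat A(t_0+u)<c_1a(t)\qquad\text{and}\qquad\min_{j\ne0}\hat A(t_j)<c_1a(t).
$$
Let $\mathcal C$ be the set of $\vartheta\in\mathbb R^n$ satisfying the following constraints.

- **(C1)** $\|X-\vartheta\|\le2R$.
- **(C2)** $|\psi_{X-\vartheta}(t)-\hat N(t_0)\phi(t)/a(t)|\le c_2\Gamma\eta(t)$ for every stable $t$.
- **(C3)** $|\psi_{\nabla\vartheta-Z}(t)-\psi_{\nabla\vartheta-Z}(t^\circ)|\le R\eta(t)$ for every $t$.

The set $\mathcal C$ is closed and convex. By continuity on each set of vectors with a given support, rational $t$ suffice to define it.

**Definition.** The estimator $\hat\theta$ is the Euclidean projection of $X$ onto $\mathcal C$, or $X$ itself if $\mathcal C$ is empty.

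The estimator depends only on $X$ and $L$. It is equivariant under rotations of the circle and under addition of a constant. Defining a confidence set through constraints on residuals follows [3, 6].

### 2.4 Oracle inequality and Bayes risk

**Theorem 2.1.** *Assume Condition 1, $\theta\in\Theta_L$ with $L\in\{2,3\}$, and $n\ge C\kappa_4\log n$, $n\geq 2$. Put*
$$
r_n=\big(\varepsilon_*\log^2n+\sigma\sqrt w\,\mathbf 1_{\{L=2\}}\big)\sqrt{\frac{\log(n+w)}n}.
$$
*With probability at least $1-C\kappa_4/n$, simultaneously for all window rules of finite Fourier norm,*
$$
|\langle\hat\theta-\theta,\,g(X)\rangle|\le Cr_n\|g\|_*\tag{2.3}
$$
*and*
$$
\|\hat\theta-\theta\|^2+\|\hat\theta-\theta^g\|^2\le\|\theta^g-\theta\|^2+Cr_n\|g\|_*.\tag{2.4}
$$
*For each nonrandom $g$,*
$$
\mathrm E\|\hat\theta-\theta\|^2\le\mathrm E\|\theta^g-\theta\|^2+C\|g\|_*\mathrm Er_n+C(\kappa_4\mathrm E\varepsilon_*^4/n)^{1/2}.\tag{2.5}
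$$

The competing rule may be chosen with knowledge of $\theta$ and the noise law. The noise may be discrete or skewed, and $f$ may vanish on intervals.

For bounded $w$ and sub-exponential noise, $r_n$ is of order $n^{-1/2}$ up to logarithms. For bounded $w$ and any fixed law satisfying Condition 1, we have $\mathrm E\varepsilon_*^4=o(n)$, and so $\mathrm Er_n=o(n^{-1/4}\log^{5/2}n)$.

Inequality (2.3) also gives
$$
\|\theta^g-\theta\|^2-\|X-\theta\|^2=\|\theta^g-\hat\theta\|^2-\|X-\hat\theta\|^2+O(r_n\|g\|_*).
$$
Thus rules can be compared as though $\hat\theta$ were the clean signal.

**Corollary 2.1.** *Let $(\theta_i)_{i\in\mathbb Z}$ be a stationary process with $\mathrm E\theta_0^2<\infty$ and, almost surely, no segment of length one. Let the noise be independent of it and satisfy Condition 1. Apply $\hat\theta$, with $L=2$, to data with mean*
$$
\theta^{(n)}=(\theta_2,\theta_2,\theta_3,\dots,\theta_{n-2},\theta_{n-1},\theta_{n-1}).
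$$
*Then*
$$
\limsup_{n\to\infty}\mathrm E\|\hat\theta-\theta^{(n)}\|^2\le\mathrm E\big\{\theta_0-\mathrm E(\theta_0\mid\theta_j+\varepsilon_j,\ j\in\mathbb Z)\big\}^2.
$$

The two end values are adjusted only to prevent the finite record from creating segments of length one. The right side is the risk of an oracle who knows both laws and sees the entire infinite sequence.

Next we compare with all measurable rules for a deterministic signal. For a fixed finite $K\subset\mathbb Z$ containing $0$, let
$$
\mathcal R_K(\theta)=\inf_\delta\frac1n\sum_i\mathrm E\big\{\delta((X_{i+j})_{j\in K})-\theta_i\big\}^2,
$$
where the infimum is over measurable $\delta$.

**Corollary 2.2.** *Fix $K$, $M<\infty$ and a noise law satisfying Condition 1. Take $L=2$. Let $\Delta_n$ be the supremum of $\mathrm E\|\hat\theta-\theta\|^2-\mathcal R_K(\theta)$ over $\theta\in\Theta_2\cap[-M,M]^n$.*

*(i) If the noise has a density, then $\limsup_n\Delta_n\le0$.*

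*(ii) If the noise is the sum of a nondegenerate Gaussian variable and an independent bounded variable, then $\Delta_n\le O\big(n^{-1/2}(\log n)^{4+|K|/4}\big)$.*

### 2.5 Minimax regret

Let $\mathcal F$ be the set of laws on $[-1,1]$ with mean zero and variance at least $1/5$. Define
$$
\rho_n(L,\bar w,B)=\inf_{\tilde\theta}\ \sup_{F\in\mathcal F}\ \sup_{\theta\in\Theta_L:\ w\le\bar w}\Big\{\mathrm E\|\tilde\theta-\theta\|^2-\inf_{\|g\|_*\le B}\mathrm E\|\theta^g-\theta\|^2\Big\},
$$
where the first infimum is over all estimators.

**Theorem 2.2.** *Let $n$ be a sufficiently large multiple of $12$, $L\in\{2,3\}$, $\bar w\ge C$ and $C\le B\le\sqrt n$.*

*(i) The minimax regret satisfies*
$$
\frac{cB}{\sqrt{n\log n}}\le\rho_n(L,\bar w,B)\le CB\big(\log^2n+\sqrt{\bar w}\,\mathbf 1_{\{L=2\}}\big)\sqrt{\frac{\log(n+\bar w)}n}.
$$
*The lower bound holds even if the noise law and the change points are known.*

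*(ii) If $\bar w\ge Cn$, then $\rho_n(2,\bar w,B)\ge1/100$. This holds even if the change points are known.*

For bounded $\bar w$, ignorance of the noise law and the change points therefore costs at most a logarithmic factor.

For fixed $B$ and $L=2$, the regret vanishes when $\bar w=o(n/\log n)$, and does not vanish when $\bar w\ge Cn$. For $L=3$, it vanishes whenever $\log\bar w=o(n/\log^4n)$.

## 3 Discussion

The condition used in [9] for unbiased variance estimation, that no segment has length one, also permits asymptotically optimal estimation of the mean. This conclusion matters most for frequent changes. With few changes, existing methods already have risk below our remainder term.

Several questions remain. The estimator involves infinitely many constraints and large constants, and we give no practical algorithm. We do not claim that the logarithmic factors, the rate for heavy tails, or the rate in Corollary 2.2(ii) are optimal. Finally, the proof uses squared error loss and independent noise in essential ways.

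## Appendix A: Proof of Theorem 2.1

We first prove Proposition 2.1 and two probabilistic lemmas. Two analytic lemmas then deal with frequencies at which $f$ is nearly zero.

**Proof of Proposition 2.1.** Let $\varepsilon,\varepsilon',\varepsilon''$ be independent errors. Since $\theta_i$ equals $\theta_{i-1}$ or $\theta_{i+1}$, any integrable kernel $q$ satisfies
$$
\mathrm E\{q(X_{i-1},X_i)+q(X_i,X_{i+1})-q(X_{i-1},X_{i+1})\}=\mathrm Eq(\theta_i+\varepsilon,\theta_i+\varepsilon').
$$
Indeed, the negative term cancels one positive term. Taking $q(x,y)=\cos s(x-y)$ gives $\mathrm E\hat A=A$.

For $L=2$, apply this identity conditionally on $X_{i-2}$. The $i$th summand of $\hat N$ has mean $N+(\theta_i-\theta_{i-2})A$. The second term sums to zero around the circle.

For $L=3$, the mean is constant on at least one of the offset triples $(-2,-1,0)$, $(-1,0,1)$, $(0,1,2)$. In each case the other four terms cancel in pairs. Hence
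$$
\mathrm E\hat N(s)=\mathrm E\big([\varepsilon-\varepsilon'']_r\,e^{\mathrm is(\varepsilon-\varepsilon')}\big).
$$
Without truncation this is $N(s)$. Truncation changes it by at most $\mathrm E(|\varepsilon-\varepsilon''|-2r)_+\le2\beta$.

Finally, let $U=\nabla\theta-Z$ and $b_i=(|\varepsilon_i|-r)_+$. The median of three numbers lies between any two of them.

If $\theta_i=\theta_{i+1}$, then $U_i$ is symmetric in the exchangeable pair $X_i,X_{i+1}$, so $\mathrm EU_i\{\chi_i(t)-\chi_i(t^\circ)\}=0$. Moreover, $|Y_i-(\nabla\theta)_i|\le|\varepsilon_{i-1}|+\max(|\varepsilon_i|,|\varepsilon_{i+1}|)$, which gives
$$
|U_i|\le4r+b_{i-1}+b_i+b_{i+1}.\tag{A.1}
$$

Otherwise $\theta_i=\theta_{i-1}$ and $|Y_i|\le|\varepsilon_i-\varepsilon_{i-1}|$. Then $|U_i|\le b_{i-1}+b_i$. So (A.1) still holds, and the expectation above has modulus at most $4\beta$. ∎

Put $p=80\log n/n$. By the assumption on $n$, we may suppose that $64p\kappa_4\le1$.

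**Lemma A.1.** *There is a nonrandom $r_1\ge\sigma$ with $\mathrm P(|\varepsilon_1|>r_1)\le p$ such that the event*
$$
\Omega_0=\big\{R\ge r_1,\quad\|\varepsilon\|\le2\sigma,\quad\#\{i:|\varepsilon_i|>r_1\}\le140\log n\big\}
$$
*has probability at least $1-C\kappa_4/n$. Also, $R\le8\varepsilon_*$ and $R\le4\sqrt n\,S$.*

**Proof.** The last two bounds follow from $R\le4\max_iD_i$, $D_i\le2\varepsilon_*$ and $D_i\le\sqrt n\,S$.

Let $\mu$ be a median of $\varepsilon_1$, so that $|\mu|\le\sigma$. Let $r_0$ be the largest $r\ge0$ with $\mathrm P(|\varepsilon_1-\mu|\ge r)\ge p$. Then $\mathrm P(|\varepsilon_1-\mu|>r_0)\le p$. By Cauchy–Schwarz,
$$
\sigma^2+\mu^2=\mathrm E(\varepsilon_1-\mu)^2\le r_0^2+4\sigma^2\sqrt{p\kappa_4}\le r_0^2+\sigma^2/2.
$$
Hence $|\mu|\le r_0$, and $r_1=2r_0$ has the two stated properties.

Suppose that $\mathrm P(\varepsilon_1\ge\mu+r_0)\ge p/2$; the other tail is treated by reversing signs. There are at most $n/2$ changes, so at least $n/2$ indices satisfy $\theta_i\ge\max(\theta_{i-1},\theta_{i+1})$. We can select at least $n/10$ of them with disjoint triples $\{i-1,i,i+1\}$.

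For each selected index, the event $\{\varepsilon_i\ge\mu+r_0,\ \varepsilon_{i\pm1}\le\mu\}$ has probability at least $p/8$ and implies $D_i\ge r_0$. Thus $R\ge r_1$ except with probability $e^{-np/80}=1/n$.

The other two requirements of $\Omega_0$ follow from Chebyshev's inequality and the binomial Chernoff bound. ∎

**Lemma A.2.** *For a numerical constant $c_0\ge1$, there is an event $\Omega\subset\Omega_0$ of probability at least $1-C\kappa_4/n$ on which $\theta$ satisfies (C3) and*
$$
|\phi(t)-\Phi(t)|\le\eta(t),\qquad|\psi_\varepsilon(t)-\Psi(t)|\le R\eta(t),
$$
$$
|\hat A(s)-A(s)|\le\eta(t),\qquad|\hat N(s)-N(s)|\le\Gamma\eta(t)
$$
*for all $t$ and all $|s|\le|t|_\infty+1/R$.*

**Proof.** On $\Omega_0$, $R$ is one of at most $C\log n$ powers of two in $[r_1,16\sigma\sqrt n]$. Fix such a value $r$, and let $b_i=(|\varepsilon_i|-r)_+$. Put $\varrho=n\|\nabla\theta\|+2\sigma\sqrt n$.

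Suppose that $U_i$ is a real function of $\varepsilon_{i-2},\dots,\varepsilon_{i+2}$ with
$$
|U_i|\le u_i+\sum_{|j|\le2}b_{i+j},
$$
where the $u_i\ge r$ are constants. We claim that on $\Omega_0$, outside an event of probability $n^{-2}$,
$$
|\psi_U(t)-\mathrm E\psi_U(t)|\le C\|u\|(1+|t|_0)\sqrt{\frac{\log(n+\varrho|t|_\infty)}n}\quad\text{for all }t.\tag{A.2}
$$

By Cauchy–Schwarz, both $\mathrm Eb_1$ and, on $\Omega_0$, $n^{-1}\sum_ib_i$ are at most $C\sigma\sqrt{\log n/n}$. We may therefore truncate $U_i$ to $[-u_i,u_i]$. We may also assume $\theta_1=0$, because a common shift multiplies $\psi_U(t)$ and its mean by the same number of modulus one.

We use Finner's inequality [4]. It concerns nonnegative functions $V_i$ of independent variables, where each variable enters at most $k$ of the functions. It states that $\mathrm E\prod_iV_i\le\prod_i(\mathrm EV_i^k)^{1/k}$.

Let $\xi_i$ be the centered real or imaginary part of $U_i\chi_i(t)$, and take $k=|t|_0+5$. Finner's inequality and Hoeffding's lemma give
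$$
\mathrm E\exp\Big(\lambda\sum_i\xi_i\Big)\le\exp(k\lambda^2n\|u\|^2/2).
$$
So, for fixed $t$, the deviation exceeds $2\|u\|\sqrt{kx/n}$ with probability at most $4e^{-x}$.

Apply this on the lattice $(n^2\varrho)^{-1}\mathbb Z^n$, with $x=6(1+|t|_0)\log(n+\varrho|t|_\infty)$. For an integer $T\ge1$, at most $(2n^3T)^l$ lattice points have $|t|_0=l$ and $T-1\le\varrho|t|_\infty<T$. The failure probabilities therefore sum to at most $n^{-2}$.

Round a general $t$ towards zero onto the lattice. We have $\max_i|X_i|\le\varrho$ on $\Omega_0$, and $\mathrm E|X_i|\le\varrho$. Rounding thus changes $\psi_U$ and its mean by at most $\|u\|/n$ each. This proves (A.2).

Now apply (A.2) to the following choices of $U$.

- The choice $U_i=r$ controls $\phi$, and hence $\hat A$.
- The choice $U=\varepsilon$ has $u_i=r$.
- The choice $U=\nabla\theta-Z$ has $u_i=4r$, by (A.1).
- The multipliers in $\hat N$ have $u_i=2r$ if $L=3$, and $u_i=2r+|(\nabla\theta)_{i-1}|+|(\nabla\theta)_i|$ if $L=2$.

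On $\Omega_0$ we have $\|\nabla\theta\|\le S+4\sigma$ and $\sigma\le R\le4\sqrt n\,S$. It follows that $\varrho\le Cn^{3/2}S$, so every logarithm that occurs is at most $C\omega(t)^2$. The biases in Proposition 2.1 are at most $4\sigma\sqrt p$. A union bound over $r$ and a sufficiently large $c_0$ complete the proof. ∎

The next lemma is deterministic. It shows that a thin set of frequencies can be ignored, however large the jumps are. We identify $\mathbb R^K$ with the vectors supported in $K$.

**Lemma A.3.** *There is a numerical constant $c_*\in(0,1/2]$ with the following property. Suppose that a Borel set $\mathcal B\subset\mathbb R$ occupies at most one tenth of every interval of length $\ell=c_*/R$. Then, for every $K\supset\{-2,\dots,2\}$ and $v\in\mathbb R^n$,*
$$
\sup_{t\in\mathbb R^K}\frac{|\psi_v(t)|}{\omega(t)}\le432\sup_{t\in\mathbb R^K:\ t_{-1},t_0,t_1\notin\mathcal B}\frac{|\psi_v(t)|}{\omega(t)}.
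$$

**Proof.** For $H(y,z)=\int e^{\mathrm i(sy+s'z)}\nu(ds,ds')$, put
$$
\|H\|_R=\int(1+R|s|+R|s'|)\,|\nu|(ds,ds').
$$
This norm is submultiplicative. Fix a smooth compactly supported function $\zeta$ equal to one on $[-1,1]$. Then $\|\zeta(y/R)\|_R\le C$. For $u\in[0,\ell]$, the identity
$$
\zeta(y/R)(1-e^{\mathrm iuy})=-\mathrm i\int_0^uy\,\zeta(y/R)e^{\mathrm isy}\,ds
$$
shows that its left side has norm at most $Cc_*$. Consequently, for $u,u'\in[0,\ell]$, the function
$$
H(y,z)=(1-e^{\mathrm iuy})(1-e^{\mathrm iu'z})\big\{\zeta(y/R)+(1-\zeta(y/R))\zeta(z/R)\big\}
$$
satisfies $\|H\|_R\le C_*c_*$ for a numerical constant $C_*$. The factor in braces equals one when $\min(|y|,|z|)\le R$.

Let $j\in\{-1,0,1\}$. With $e_j$ denoting the coordinate vectors, put $\alpha=e_j-e_{j-1}$ and $\alpha'=e_j-e_{j+1}$. Substitute
$$
y=X_{i+j}-X_{i+j-1},\qquad z=X_{i+j}-X_{i+j+1}
$$
into $H$, and note that $\min(|y|,|z|)=D_{i+j}\le R$. Multiply by $v_i\chi_i(t)$ and average over $i$.

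Let $M_k$ be the supremum of $|\psi_v|/\omega$ over those $t\in\mathbb R^K$ for which at most $k$ of $t_{-1},t_0,t_1$ lie in $\mathcal B$. It is finite, and $M_3$ is the unrestricted supremum. Since $\omega(t+t')\le(1+R|t'|_\infty)\omega(t)$, the Fourier representation of $H$ gives
$$
\big|\psi_v(t)-\psi_v(t+u\alpha)-\psi_v(t+u'\alpha')+\psi_v(t+u\alpha+u'\alpha')\big|\le C_*c_*M_3\,\omega(t).\tag{A.3}
$$

Suppose that $t_j\in\mathcal B$. For $(u,u')$ uniform on $[0,\ell]^2$, each of
$$
t_j+u,\quad t_j+u',\quad t_j+u+u',\quad t_{j-1}-u,\quad t_{j+1}-u'
$$
lies in $\mathcal B$ with probability at most $1/10$. Choose $(u,u')$ so that none does.

Each shifted vector in (A.3) then has fewer of its three central entries in $\mathcal B$ than $t$ has. Its weight is at most $2\omega(t)$. Hence
$$
M_k\le6M_{k-1}+C_*c_*M_3,\qquad k=1,2,3.
$$
Iteration gives $M_3\le216M_0+43C_*c_*M_3$. Take $c_*=\min\{1/2,1/(86C_*)\}$. ∎

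Write $f^*(s)=\max_{|u|\le h}|f(s+u)|$. The second part of the next lemma is a version of the classical Cartan estimate.

**Lemma A.4.** *On $\Omega_0$ the following statements hold.*

*(i) For every $s$, $|m(s)|\le CR\log^2n\,\{f^*(s)+n^{-1/4}\}$.*

*(ii) For a numerical constant $C_1$, the set*
$$
\mathcal B=\{s:f^*(s)>C_1(|f(s)|+n^{-1/4})\}
$$
*satisfies the hypothesis of Lemma A.3.*

**Proof.** Treat $R\ge r_1$ as a fixed number. Let $d$ be the least integer with $d!\ge n$, so that $d\log d\le C\log n$.

Fix $s_0$. Let $P$ be the Taylor polynomial of degree $d$ at $s_0$ of $s\mapsto\mathrm E\big(e^{\mathrm is\varepsilon_1}\mathbf 1_{\{|\varepsilon_1|\le R\}}\big)$. For $|s-s_0|\le1/R$,
$$
|f-P|\le p+\frac1n\le Cn^{-1/4},\qquad|f'-P'|\le\sigma\sqrt p+\frac Rn\le CRn^{-1/4}.\tag{A.4}
$$
Bernstein's polynomial inequality gives $|P'(s_0)|\le(d/h)\max_{|u|\le h}|P(s_0+u)|$. Since $|m|=|f'|$, part (i) follows.

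For (ii), let $I$ be the interval of length $\ell$ centered at $s_0$. If $P$ is constant, (A.4) shows that $I$ misses $\mathcal B$ for large $C_1$.

Otherwise let $z_1,z_2,\dots$ be the zeros of $P$, with multiplicity. Remove from $I$ all points within $\ell/(40d)$ of some $\operatorname{Re}z_k$. This removes measure at most $\ell/20$. On the remaining set, each function $|s-z_k|^{-1}$ has integral at most $1+2\log(40d)$.

By Markov's inequality, outside a further set of measure $\ell/20$,
$$
\sum_k|s-z_k|^{-1}\le C\ell^{-1}\log n.
$$
For such $s$ and $|u|\le h$,
$$
|P(s+u)|\le|P(s)|\prod_k\Big(1+\frac h{|s-z_k|}\Big)\le e^{C/c_*}|P(s)|.
$$
By (A.4), such $s$ are not in $\mathcal B$ if $C_1$ is large enough. ∎

**Proof of Theorem 2.1.** Take $c_1=6C_1^2+4$ and work on $\Omega$. Abbreviate $a=a(t)$ and $\eta=\eta(t)$. By Lemma A.2,
$$
n^{-1/2}\le\eta\le a,\qquad|a-A(t_0)|\le\eta,\qquad A(t_0)\le2a.\tag{A.5}
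$$

*Step 1: the true mean belongs to $\mathcal C$.* Constraint (C1) holds because $\|\varepsilon\|\le2\sigma\le2R$. Constraint (C3) holds by Lemma A.2.

Let $t$ be stable. Then $f^*(t_0)^2\le(c_1+1)a$, and $|f(t_j)|^2\le(c_1+1)a$ for some $j\ne0$. Lemma A.4(i) gives $|m(t_0)|\le C\Gamma\sqrt a$. By (2.1) and Lemma A.2,
$$
|\Phi(t)|\le Ca,\qquad|\Psi(t)|\le C\Gamma a,\qquad|\hat N(t_0)|\le C\Gamma a.
$$
By (2.2), with arguments suppressed,
$$
a\psi_\varepsilon-\hat N\phi=a(\psi_\varepsilon-\Psi)-\hat N(\phi-\Phi)+(a-A)\Psi-(\hat N-N)\Phi.
$$
Each term on the right has modulus at most $C\Gamma a\eta$. Thus $\theta$ satisfies (C2) for a sufficiently large numerical $c_2$.

Put $v=\hat\theta-\theta$. Both $\hat\theta$ and $\theta$ lie in $\mathcal C$, so
$$
|\psi_v(t)|\le2c_2\Gamma\eta(t)\quad\text{for every stable }t.\tag{A.6}
$$

*Step 2: a sufficient condition for stability.* Suppose that $t_0\notin\mathcal B$ and that $A(t_j)\le A(t_0)$ for some $j\ne0$. By (A.5),
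$$
\max_{|u|\le h}\hat A(t_0+u)\le2C_1^2\{A(t_0)+n^{-1/2}\}+\eta\le(6C_1^2+1)a,
$$
and $\hat A(t_j)\le3a$. Hence $t$ is stable.

*Step 3: use of the exchange identity.* Let $t_{-1},t_0,t_1\notin\mathcal B$. If $A(t_0)\ge\min\{A(t_{-1}),A(t_1)\}$, then (A.6) applies by Step 2.

Suppose instead that $A(t_0)$ is the smallest of the three values. Define the shift $t^+$ by $t^+_j=t_{j-1}$. Summation by parts on the circle gives $\psi_{\nabla v}(t)=\psi_v(t)-\psi_v(t^+)$. Applying (C3) to both $\hat\theta$ and $\theta$ therefore gives
$$
|\psi_v(t)|\le|\psi_v(t^+)|+|\psi_v(t^\circ)|+|\psi_v((t^\circ)^+)|+2R\eta(t).
$$
The three vectors on the right have $t_{-1}$, $t_1$ and $t_{-1}$, respectively, at position $0$. Each has $t_0$ at another position. All three are stable by Step 2, and they share the value $\eta(t)$.

In both cases we obtain
$$
|\psi_v(t)|\le C\Gamma\eta(t).\tag{A.7}
$$

*Step 4: all frequencies.* For arbitrary $t$, apply Lemma A.3 with $K=\operatorname{supp}(t)\cup\{-2,\dots,2\}$. Since $1+|K|\le6(1+|t|_0)$, inequality (A.7) extends to every $t$, with a larger constant.

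We have $S\le\sigma\sqrt w+2\|\varepsilon\|$ and $\sigma\le R\le8\varepsilon_*$. Hence
$$
\Gamma\le C\big(\varepsilon_*\log^2n+\sigma\sqrt w\,\mathbf 1_{\{L=2\}}\big),\qquad\omega(t)^2\le C\log(n+w)\log(e+\sigma|t|_\infty).
$$
Because $\langle v,g(X)\rangle=\int\psi_v(t)\,\nu(dt)$, integrating (A.7) proves (2.3).

*Step 5: projection.* Since $\theta\in\mathcal C$, the projection satisfies $\langle X-\hat\theta,v\rangle\ge0$. Therefore
$$
\begin{aligned}
\|\theta^g-\theta\|^2&=\|v\|^2+\|\theta^g-\hat\theta\|^2+2\langle X-\hat\theta,v\rangle-2\langle g(X),v\rangle\\
&\ge\|v\|^2+\|\theta^g-\hat\theta\|^2-Cr_n\|g\|_*.
\end{aligned}
$$
This is (2.4).

Outside $\Omega$ we still have $\|\hat\theta-\theta\|\le17\varepsilon_*$, by (C1) and Lemma A.1. Cauchy–Schwarz bounds the contribution of this event to the risk by $C(\kappa_4\mathrm E\varepsilon_*^4/n)^{1/2}$. This proves (2.5). ∎

## Appendix B: Proofs of Corollaries 2.1 and 2.2

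**Proof of Corollary 2.1.** Let $\mathcal R$ be the stated Bayes risk. It is also the least mean squared error for predicting $\varepsilon_0$ from the infinite noisy sequence.

Fix $\gamma>0$. By martingale convergence, some finite window predicts $\varepsilon_0$ with error less than $\mathcal R+\gamma$. Trigonometric polynomials are dense in $L^2$ of any probability measure on a Euclidean space, by uniqueness of Fourier transforms. So a real trigonometric polynomial $g$ also achieves an error less than $\mathcal R+\gamma$.

Only a bounded number of windows meet the ends of the record, and $g$ is bounded. Hence
$$
\limsup_n\mathrm E\|\theta^g-\theta^{(n)}\|^2\le\mathcal R+\gamma.
$$

Apply (2.5) conditionally on $\theta^{(n)}\in\Theta_2$. We have $\mathrm Ew\le4\mathrm E\theta_0^2/\sigma^2$ and $\mathrm E\varepsilon_*^4=o(n)$. The Cauchy–Schwarz and Jensen inequalities then give $\mathrm Er_n\to0$. Let $n\to\infty$ and then $\gamma\to0$. ∎

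**Proof of Corollary 2.2.** Put $k=|K|$. We have $w\le4M^2/\sigma^2$, and it suffices to consider rules with $|\delta|\le M$.

Let $\zeta:\mathbb R^K\to[0,1]$ be smooth, compactly supported, and equal to one on $[-1,1]^K$. For smooth $\delta$ and $T\ge1$, set
$$
g(x)=\{x_0-\delta(x)\}\,\zeta(x/T).
$$
The estimate $x_0-g(x)$ lies between $\delta(x)$ and $x_0$. Its risk therefore exceeds that of $\delta$ by at most
$$
\mathrm E\big(\varepsilon_0^2\,\mathbf 1\{\textstyle\max_{j\in K}|\varepsilon_j|>T-M\}\big).\tag{B.1}
$$
By Cauchy–Schwarz and Plancherel's theorem, $\|g\|_*$ is at most a constant, depending on $k$ and $\sigma$, times the Sobolev norm $\|g\|_{H^k}$. If the derivatives of $\delta$ up to order $k$ are uniformly bounded, this gives $\|g\|_*=O(T^{1+k/2})$.

For (i), convolve a measurable $\delta$ with a smooth probability density supported in $[-\gamma,\gamma]^K$. By Jensen's inequality, its risk increases by at most
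$$
4M^2\sup_{|u|_\infty\le\gamma}\|p_K(\cdot-u)-p_K\|_{L^1},
$$
where $p_K$ is the joint density of $k$ errors. This bound tends to zero with $\gamma$. For fixed $\gamma$, the derivatives of the smoothed rule are bounded uniformly in $\delta$. Apply (2.5), and let $n\to\infty$, $T\to\infty$ and $\gamma\to0$, in that order.

For (ii), choose $i$ uniformly from $\mathbb Z_n$. The window at $i$ is a bounded vector $V$ plus independent $N(0,\tau^2I)$ noise. The optimal rule is
$$
\delta(x)=\frac{\mathrm E\,\theta_i\exp\{(V\cdot x-|V|^2/2)/\tau^2\}}{\mathrm E\exp\{(V\cdot x-|V|^2/2)/\tau^2\}}.
$$
Its derivatives are joint cumulants of the bounded variables $\theta_i$ and $V_j/\tau^2$ under a tilted law. They are therefore bounded uniformly in $x$ and $\theta$.

Take $T$ to be a large multiple of $\sqrt{\log n}$. Then (B.1) is $O(1/n)$, and $\|g\|_*=O((\log n)^{1/2+k/4})$. Also $\mathrm Er_n=O(n^{-1/2}\log^3n)$ and $\mathrm E\varepsilon_*^4=O(\log^2n)$. The claim follows from (2.5). ∎

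## Appendix C: Proof of Theorem 2.2

Every law in $\mathcal F$ has $\varepsilon_*\le1$ and $\kappa_4\le5$. The upper bound in (i) therefore follows from (2.5).

**Proof of the lower bound in (i).** Let the noise be uniform on $\{-1,1\}$. Divide the circle into $J=n/3$ segments of length three. Assign the segments, as evenly as possible, to known classes $k(j)\in\{0,\dots,M-1\}$, where $M\le J$. Give segment $j$ the level
$$
4(-1)^j+\frac{k(j)}{2M}+\xi_j,
$$
where the $\xi_j$ are independent uniform signs. Then $\theta\in\Theta_3\subset\Theta_2$, $w\le C$, and the change points are fixed.

The data reveal $\xi_j$ unless all three errors in segment $j$ equal $-\xi_j$. Call the segment *ambiguous* in that case. This has probability $1/8$, and $\xi_j$ is then uniform given the data. So every estimator has Bayes risk at least $1/8$.

The integer parts of $X_{i-2},\dots,X_{i+2}$ determine which of these observations share the segment of $i$. They also determine whether that segment is ambiguous and, if it is not, the value of $\varepsilon_i$. The possible windows lie in finitely many separated cubes. Hence there are smooth compactly supported functions $g_0,g_1$, not depending on $n$ or $M$, with the following values.

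- On an unambiguous segment, $g_0=\varepsilon_i$ and $g_1=0$.
- On an ambiguous segment, $g_0=0$ and $g_1=1$.

Put $\Xi_k=\sum_{j:k(j)=k}\xi_j$ and $\alpha=\sqrt{M/(2n)}$. Discrete Fourier inversion gives a function
$$
\gamma(x)=\operatorname{Re}\sum_{l=0}^{M-1}\gamma_le^{4\pi\mathrm ilx}
$$
with $\gamma(k/(2M))=-\alpha\operatorname{sign}\Xi_k$ for every class $k$. Parseval's identity gives $\sum_l|\gamma_l|\le\alpha\sqrt M$. The rule $g(x)=g_0(x)+g_1(x)\gamma(x_0)$ therefore satisfies
$$
\|g\|_*\le C+CM\sqrt{\log n/n}.
$$
Given $\theta$, its risk is at most
$$
\frac18\Big(1+\alpha^2-\frac{2\alpha}J\sum_k|\Xi_k|\Big).
$$

Each class contains at least $J/(2M)$ segments. By Khintchine's inequality, $\mathrm E|\Xi_k|\ge\sqrt{J/(6M)}$, so $J^{-1}\sum_k\mathrm E|\Xi_k|\ge\alpha$. The prior mean of the risk of $g$ is thus at most $(1-\alpha^2)/8$.

Take $M=\lfloor cB\sqrt{n/\log n}\rfloor$ with $c$ small. Then $1\le M\le J$ and $\|g\|_*\le B$. The prior mean of the regret is at least $\alpha^2/8=M/(16n)$, as required. ∎

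**Proof of (ii).** For $p\in\{1/3,2/3\}$, let the noise be a centered Bernoulli$(p)$ variable. Both laws belong to $\mathcal F$, and the difference $d=\varepsilon-\varepsilon'$ of two errors has the same distribution under both.

Put $a_p(d)=\mathrm E_p(\varepsilon\mid d)$. Then $a_p(1)=1-p$, $a_p(-1)=-p$ and $\mathrm P(d\ne0)=4/9$. Hence
$$
\mathrm E\{a_{1/3}(d)-a_{2/3}(d)\}^2\ge4/81.\tag{C.1}
$$

Divide the circle into $n/2$ pairs. Give pair $j$ the level $2(-1)^j\Delta+V_j$, where $\Delta=3000\sqrt n$. The $V_j$ are independent with density
$$
q(x)=\Delta^{-1}\cos^2\{\pi x/(2\Delta)\},\qquad|x|\le\Delta.
$$
Adjacent levels differ by between $2\Delta$ and $6\Delta$. In particular, $w\le Cn$.

Extend $a_p$ to a smooth function supported in $[-2,2]$, and let
$$
g_p(x)=a_p(x_0-x_{-1})+a_p(x_0-x_1).
$$
Then $\|g_p\|_*\le C$. Only the other member of the pair contributes to this sum. So $g_p$ has risk $\mathrm E_p\{\varepsilon-a_p(d)\}^2$ at every $\theta$ in the support of the prior.

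For any estimator, let $\tilde e=X-\tilde\theta$. Truncating its entries to $[-1,1]$ cannot increase the loss $\|\tilde e-\varepsilon\|^2$, which is then at most $4$. This loss is a function of the noise vector and the $n/2$ pair averages of $X$.

Let $P_p$ be the joint law of these variables. Let $Q_p$ have the same noise marginal, but let the pair averages be independent of the noise and distributed as the levels.

Given the noise, each pair average under $P_p$ is shifted from its law under $Q_p$ by some $u$ with $|u|\le1$. For such a shift,
$$
\int\big\{\sqrt{q(x-u)}-\sqrt{q(x)}\big\}^2dx\le u^2\int\{(\sqrt q)'\}^2dx\le\frac{\pi^2}{4\Delta^2}.
$$
Squared Hellinger distance is subadditive over products. The total variation distance between $P_p$ and $Q_p$ is therefore at most $\pi\sqrt{n/8}/\Delta$. So the expected losses differ by at most $5\sqrt n/\Delta=1/600$.

Under $Q_p$, the law of $X$ does not depend on $p$. Moreover, $\mathrm E(\varepsilon_i\mid X)=a_p(d_i)$, where $d_i$ is $X_i$ minus the other observation in its pair. By (C.1), the excess risk under $Q_p$, averaged over the two values of $p$, is
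$$
\frac1{2n}\sum_p\sum_i\mathrm E\{\tilde e_i-a_p(d_i)\}^2\ge\frac14\,\mathrm E\{a_{1/3}(d)-a_{2/3}(d)\}^2\ge\frac1{81}.
$$
The average regret under $P_p$ is therefore at least $1/81-1/600>1/100$. ∎
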